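# Multiple Roots of Generalized Estimating Equations for Binary and Count Data: An Exact Identification Criterion and Its Use in High-dimensional Variable Selection

Claude

*Autonomous unpublished manuscript*

SUMMARY: The theory of generalized estimating equations (GEE) guarantees that some root is consistent, but does not say whether there are others. We determine which working covariances, viewed as functions of the linear predictors, make the true parameter the only root of the expected equations for every full-rank design. For the logit, probit and log links, this holds if and only if the working linear prediction of each response from the rest of its cluster always lies in the range of the response. We call this property coherence. For binary pairs it is equivalent to the Fréchet bounds. With Bernoulli or Poisson variances, no constant working correlation other than independence qualifies. For the logit link and each such correlation, we construct a model with correctly specified mean in which Fisher scoring and the penalized GEE algorithm, started at zero with the correlation estimate held fixed, approach a wrong limit. We give coherent versions of the exchangeable and AR-1 structures. For logistic marginal models with fixed cluster size, under conditions on the design, sparsity and signal strength, every sufficiently sparse root of the SCAD-penalized GEE that is coherent with a fixed margin has the oracle property. The number of covariates may far exceed the number of clusters.

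Key words: correlated binary data; Fréchet bounds; GEE; identification; longitudinal data; multiple roots; variable selection.

## 1. Introduction

Cohort studies and clinical trials routinely record repeated binary or count outcomes, often with a large number of candidate covariates. Such data are commonly analyzed with the generalized estimating equations (GEE) of Liang and Zeger (1986), which need only a mean model and a working covariance. Wang, Zhou and Qu (2012) added the SCAD penalty of Fan and Li (2001). They proved that the resulting equations have an approximate solution with the oracle property, whether or not the working correlation is correct. They also named multiple roots as one of two obstacles between that theorem and practice. The GEE is generally not a gradient, so no objective function ranks its roots, and an existence theorem says nothing about the root that is actually computed.

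For independent data, concavity settles the question; see Wedderburn (1976), Silvapulle (1981), Albert and Anderson (1984) and, for ordinal responses, Pratt (1981). For the GEE, Xie and Yang (2003) and Wang (2011) established the existence of a consistent root. Crowder (1986) and Domínguez and Lobato (2004) showed that unbiased estimating equations can fail to give consistent estimates. Hanfelt and Liang (1995) and Li (1997) proposed rules for choosing among roots, and Small, Wang and Yang (2000) reviewed such rules. In high dimensions, Zhang and Zhang (2012) and Loh and Wainwright (2017) controlled the stationary points of penalized losses, and Gauss and Nagler (2026) treated penalized estimating equations. These high-dimensional results assume a curvature condition on the region being considered.

A separate literature points out that a constant correlation may be impossible for binary variables with unequal means (Prentice, 1988; Chaganty and Joe, 2004), and proposes other ways of modeling association (Lipsitz, Laird and Harrington, 1991; Oman and Zucker, 2001; Touloumis, 2026). To our knowledge, it has not been known which working covariances admit spurious roots, or that this question is tied to the bounds on binary correlations.

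In this paper we give a necessary and sufficient condition, for the logit, probit and log links and any cluster size. A working covariance defines a linear prediction of each response from the others. The expected GEE has no spurious root, for any full-rank design, exactly when these predictions stay in the range of the response. The condition consists of explicit linear inequalities in the inverse working covariance, and does not involve the true dependence.

The criterion has consequences in both directions. With Bernoulli or Poisson variances, every constant working correlation except the identity fails it, and for the logit link the failure can lead the standard algorithm to the wrong model. On the other hand, the criterion can be checked at a fitted value. For logistic models, under the conditions of Section 4, every sparse root that passes the check with a fixed margin has the oracle property. A simple change to the working correlation makes all roots pass.

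Section 2 gives the criterion and constructs structures that satisfy it. Section 3 studies the penalized GEE with a constant working correlation. Section 4 contains the high-dimensional theory, and Section 5 discusses limitations. Complete proofs are in the Supplementary Materials at the end.

## 2. Generalized estimating equations

### 2.1 *Notation and preliminaries*

Cluster $i$ has responses $Y_i=(Y_{i1},\dots,Y_{im})^T$ and an $m\times p$ covariate matrix $X_i$ with rows $X_{ij}^T$. The $n$ clusters are independent, and
$$E(Y_{ij}\mid X_i)=F(X_{ij}^T\beta_0).$$
The dependence within a cluster is unrestricted. Functions such as $F$ and $f=F'$ act on vectors componentwise, and $\|\cdot\|$ is the Euclidean or operator norm. We consider two classes of links.

(L1) The responses lie in $\mathcal Y=[0,1]$. The function $F$ is a distribution function whose density $f$ is positive, even and twice continuously differentiable, with $(\log f)''<0$. This includes the logit and probit links.

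(L2) The responses lie in $\mathcal Y=[0,\infty)$, and $F=\exp$.

A *working structure* assigns a positive-definite matrix $V(\theta)$ to each vector $\theta\in\mathbb R^m$ of linear predictors. Put $M(\theta)=V(\theta)^{-1}$ and $W(\theta)=\mathrm{diag}\{f(\theta)\}M(\theta)$. The GEE is $S_n(\beta)=0$, where
$$S_n(\beta)=n^{-1}\sum_{i=1}^nX_i^TW(X_i\beta)\{Y_i-F(X_i\beta)\}. \tag{1}$$
The usual choice is $V=A^{1/2}RA^{1/2}$, where $A$ is the diagonal matrix of model variances and $R$ is a correlation matrix that does not depend on $\theta$.

For a given distribution of $X$, the expected estimating function is
$$\overline S(\beta)=E\big[X^TW(X\beta)\{F(X\beta_0)-F(X\beta)\}\big]. \tag{2}$$
We say that a working structure *identifies the parameter* if $\beta_0$ is the only zero of $\overline S$, for every $p$, every $\beta_0$, and every finitely supported distribution of $X$ with $E(X^TX)$ nonsingular.

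### 2.2 *A criterion for identification*

Under mean $\mu$ and covariance $M^{-1}$, the best linear prediction of $y_j$ from the other responses is
$$\widehat y_j=\mu_j-M_{jj}^{-1}\sum_{l\ne j}M_{jl}(y_l-\mu_l). \tag{3}$$
We call $M$ *coherent at* $\mu$ if $\widehat y_j\in\mathcal Y$ for every $j$ and every $y\in\mathcal Y^m$. Computing the range of (3) shows that under (L1) this means
$$M_{jj}-\sum_{l\ne j}|M_{jl}|\ \ge\ \big|\{M(2\mu-\mathbf 1)\}_j\big|,\qquad j=1,\dots,m. \tag{4}$$
Under (L2) it means
$$M_{jl}\le0\quad(j\ne l),\qquad (M\mu)_j\ge0,\qquad j=1,\dots,m. \tag{5}$$

**Theorem 1:** *Assume (L1) or (L2).*

*(1) Fix $\theta\in\mathbb R^m$ and a positive-definite $M$, and define*
$$Q(\theta^0)=(\theta^0-\theta)^T\mathrm{diag}\{f(\theta)\}\,M\,\{F(\theta^0)-F(\theta)\}.$$
*If $M$ is coherent at $F(\theta)$, then $Q(\theta^0)>0$ for every $\theta^0\ne\theta$. Otherwise $Q$ is unbounded below.*

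*(2) A working structure identifies the parameter if and only if $M(\theta)$ is coherent at $F(\theta)$ for every $\theta$.*

*Remark 1.* The quantity $(\beta_0-\beta)^T\overline S(\beta)$ is the average of $Q$ over clusters. Hence, for any working structure and any full-rank design, a zero of $\overline S$ at which all clusters are coherent must be $\beta_0$. This conclusion allows unequal cluster sizes, and working covariances that depend on covariates or nuisance parameters in any way.

**Corollary 1:** *(1) Under (L1), let $m=2$ and $V_{jj}=\mu_j(1-\mu_j)$, where $\mu=F(\theta)$. The structure identifies the parameter if and only if it obeys the Fréchet bounds*
$$\max(0,\mu_1+\mu_2-1)\le V_{12}+\mu_1\mu_2\le\min(\mu_1,\mu_2)\quad\text{for every }\theta.$$

*(2) Let $V=A^{1/2}RA^{1/2}$ with $R$ constant, using Bernoulli variances under (L1) or Poisson variances under (L2). The structure identifies the parameter if and only if $R=I$.*

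*Remark 2.* For binary pairs, any nonsingular covariance model that comes from an actual distribution, such as the odds ratio model, therefore identifies the parameter. This is false for $m\ge3$. If $Y_1,Y_2$ are independent fair coins and $Y_3=Y_1Y_2$, then $\widehat y_3=-1/4$ at $y_1=y_2=0$. Qaqish (2003) used a condition similar to coherence, with prediction from preceding responses only, to simulate correlated binary data.

*Remark 3.* Spurious roots also occur with ordinary designs. Take the logit link, $m=2$, $p=1$, $\beta_0=0$ and working correlation $\rho\in(0,1)$. Let the two covariate values be jointly standard normal with correlation $\gamma\in(0,1)$. Then, with $x\sim N(0,1)$,
$$\overline S(\beta)=\frac{1}{1-\rho^2}E\left[\frac{x}{\cosh(\beta x/2)}\Big\{\rho e^{\beta^2(1-\gamma^2)/8}\sinh(\gamma\beta x/2)-\sinh(\beta x/2)\Big\}\right].$$
This is negative for small $\beta>0$ and positive for large $\beta$, so it has a nonzero root.

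### 2.3 *Coherent working structures*

For counts, the multiplicative random-effect covariance $\mathrm{diag}(\mu)+\sigma^2\mu\mu^T$ satisfies (5) by direct inversion.

In the rest of the main text the responses are binary, the link is the logit, and $A=\mathrm{diag}\{\mu_j(1-\mu_j)\}$, so that $W=AM$. For $\epsilon>0$, we call $M$ *$\epsilon$-coherent* if $M-\epsilon A^{-1}$ satisfies (4). Equivalently,
$$(2y_j-1)\{W(y-\mu)\}_j\ge\epsilon\,|y_j-\mu_j|\quad\text{for all }j\text{ and all }y\in\{0,1\}^m. \tag{6}$$
Thus coherence says that the weighting never reverses the sign of a residual, and $\epsilon$-coherence adds a margin.

**Proposition 1:** *The following structures are $\epsilon$-coherent at every $\theta$.*

*(1) $V=A^{1/2}R(\theta)A^{1/2}$, where $R_{jl}(\theta)=\rho\,e^{-|\theta_j-\theta_l|/2}$ for $j\neq l$ and $0\le\rho<1$. Here $\epsilon=\exp\{-m\rho/(1-\rho)\}$.*

*(2) $M=A^{-1/2}\Omega(\theta)A^{-1/2}$, where $\Omega_{jl}(\theta)=\Omega_{jl}\,e^{-|\theta_j-\theta_l|/2}$ and $\Omega$ is a symmetric matrix with nonpositive off-diagonal entries and row sums at least $\epsilon>0$.*

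*In both cases $W$ is bounded and Lipschitz in $\theta$ and the parameter ($\rho$ or $\Omega$), when the parameter ranges over a compact set.*

The first structure is the exchangeable case of the model of Oman and Zucker (2001). It is the true covariance when a cluster is maximally dependent with probability $\rho$ and independent otherwise. The second applies to $\Omega=R^{-1}$ for any exchangeable or AR-1 matrix $R$ with nonnegative correlation. Both reduce to the usual structures when the means within a cluster are equal.

For such structures, the existence theorem of Silvapulle (1981) and Albert and Anderson (1984) extends from logistic regression to the GEE.

**Theorem 2:** *Suppose that the structure is $\epsilon$-coherent at every $\theta$, that $W$ is bounded and continuous, and that $\sum_iX_i^TX_i$ is nonsingular. For any binary data, $S_n(\beta)=0$ has a solution if and only if there is no $u\ne0$ with $(2Y_{ij}-1)X_{ij}^Tu\ge0$ for all $i,j$.*

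## 3. Penalized generalized estimating equations

### 3.1 *Methodology*

The SCAD derivative is $q_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ for $t\ge0$, where $a>2$ is fixed. We call $\beta$ a *root of the penalized GEE* if, for every component $l$,
$$S_{nl}(\beta)=q_{\lambda_n}(|\beta_l|)\,\mathrm{sign}(\beta_l)\ \text{ when }\beta_l\ne0,\qquad |S_{nl}(\beta)|\le\lambda_n\ \text{ when }\beta_l=0. \tag{7}$$
The approximate solution constructed by Wang, Zhou and Qu (2012) satisfies (7) with probability tending to one.

### 3.2 *Algorithm*

Given an estimated constant correlation $\widehat R$, the algorithm of Wang, Zhou and Qu starts at $\beta^{(0)}=0$ and iterates
$$\beta^{(t+1)}=\beta^{(t)}+\{H_n(\beta^{(t)})+E_n(\beta^{(t)})\}^{-1}\{S_n(\beta^{(t)})-E_n(\beta^{(t)})\beta^{(t)}\}. \tag{8}$$
Here $H_n(\beta)=n^{-1}\sum_iX_i^TA_i^{1/2}\widehat R^{-1}A_i^{1/2}X_i$ and $E_n(\beta)=\mathrm{diag}\{q_{\lambda_n}(|\beta_l|)/(\zeta+|\beta_l|)\}$, with a fixed small $\zeta>0$. For $\lambda_n=0$ this is Fisher scoring. The next result shows that (8) can be drawn to a spurious root.

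**Theorem 3:** *Let $R\ne I$ be any positive-definite correlation matrix, and suppose that $\widehat R=R+O_p(n^{-1/2})$. There is a finitely supported distribution of $m\times2$ matrices $X$, with first column constant within clusters and $E(X^TX)$ nonsingular, that has the following property. Let the $X_i$ be drawn from it and let $\beta_0=(1,0)^T$. Then, whatever the dependence within clusters:*

*(1) if $\lambda_n\to0$, including the case $\lambda_n=0$, then $\sup_{t\ge1}\|\beta^{(t)}-(0,1)^T\|\to0$ in probability;*

*(2) if also $\sqrt n\,\lambda_n\to\infty$, then with probability tending to one (7) has a root $(0,\widehat b)^T$, where $\widehat b=1+O_p(n^{-1/2})$.*

*Remark 4.* The true means are equal within each cluster. So when $R$ is exchangeable or AR-1 with positive correlation, the true correlation can be $R$ itself. Both moments are then correctly specified, and a consistent root exists. Nevertheless, thresholding the output of (8) at a small fixed level drops the relevant covariate and keeps the irrelevant one. The design is specially constructed, and the theorem does not cover implementations that re-estimate $R$ at each step.

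## 4. Asymptotic theory for high-dimensional penalized GEE

We now treat the covariates as fixed and let $p=p_n$ grow. Let $\mathcal A$ be the support of $\beta_0$, let $s_n=|\mathcal A|\ge1$, and let $k_n\ge s_n$ be a bound on the size of the fitted model. Write
$$r_n(j)=\{j\log(np_n)/n\}^{1/2}.$$
We use the following conditions, in which all constants are independent of $n$.

(A1) The cluster size $m$ is fixed, the covariates are uniformly bounded, and $|X_{ij}^T\beta_0|\le b_0$ for all $i,j$.

(A2) For every unit vector $u$ with at most $2k_n$ nonzero components,
$$n^{-1}\sum_i\|X_iu\|\ge b_1>0,\qquad n^{-1}\sum_i\|X_iu\|^2\le b_2.$$

(A3) The working structure $V(\theta,\tau)$ does not change with $n$, and its parameter $\tau$ lies in a compact Euclidean set $\mathcal T$. Fix $\epsilon>0$, and let $\mathcal C$ be the set of pairs $(\theta,\tau)$ at which the structure is $\epsilon$-coherent. The function $W$ is locally Lipschitz on $\mathbb R^m\times\mathcal T$, and is bounded and Lipschitz on $\mathcal C$. The value $\widehat\tau\in\mathcal T$ used in (1) may be any function of the data.

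(A4) $r_n(k_n)\to0$, $r_n(s_n)=o(\lambda_n)$ and $\lambda_n=o(\min_{l\in\mathcal A}|\beta_{0l}|)$.

(A5) $s_n^3\log^2(np_n)=o(n)$, the eigenvalues of $\mathrm{Cov}(Y_i)$ are bounded away from zero, and $\widehat\tau-\tau_0=O_p\{r_n(s_n)\}$ for some $\tau_0\in\mathcal T$.

*Remark 5.* The lower bound in (A2) is stronger than a sparse eigenvalue bound. By the Cauchy–Schwarz inequality, it follows from one when $n^{-1}\sum_i\|X_iu\|^3$ is bounded. For bounded $s_n$ and $k_n$, the conditions allow $\log p_n$ to grow as a power of $n$.

*Remark 6.* The structures of Proposition 1 satisfy (A3) with $\mathcal C=\mathbb R^m\times\mathcal T$ for small $\epsilon$. The usual exchangeable and AR-1 structures also satisfy (A3), with a smaller $\mathcal C$, if $\rho$ ranges over a compact subset of $(0,1)$. Indeed, (4) gives $|W_{jl}|\le(R^{-1})_{jj}$ on $\mathcal C$, and $\log|W_{jl}|$ is Lipschitz for each nonzero entry.

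Let $\mathcal R_n$ be the set of roots $\beta$ of (7) that have at most $k_n$ nonzero components and satisfy $(X_i\beta,\widehat\tau)\in\mathcal C$ for every $i$. Membership can be checked from the data, and no bound on the distance from $\beta_0$ is assumed. Let $X_{i\mathcal A}$ contain the relevant columns of $X_i$. With $W_i^0=W(X_i\beta_0,\tau_0)$ and $A_i^0$ evaluated at $\beta_0$, put
$$\overline H_n=n^{-1}\sum_iX_{i\mathcal A}^TW_i^0A_i^0X_{i\mathcal A},\qquad
\overline B_n=n^{-1}\sum_iX_{i\mathcal A}^TW_i^0\,\mathrm{Cov}(Y_i)\,W_i^{0T}X_{i\mathcal A}.$$

**Theorem 4:** *Assume the logistic marginal model and (A1)–(A4).*

*(1) With probability tending to one, every $\widehat\beta\in\mathcal R_n$ has support exactly $\mathcal A$, solves the unpenalized GEE of the true model, and satisfies $\|\widehat\beta-\beta_0\|\le Cr_n(s_n)$ for a constant $C$.*

*(2) If $\mathcal C=\mathbb R^m\times\mathcal T$, so that $\mathcal R_n$ consists of all roots with at most $k_n$ nonzero components, then $\mathcal R_n$ is nonempty with probability tending to one.*

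*(3) If (A5) also holds, then for any unit vectors $\alpha_n\in\mathbb R^{s_n}$ there are random variables $Z_n\to N(0,1)$ in distribution such that*
$$\sup_{\widehat\beta\in\mathcal R_n}\Big|\sqrt n\,\alpha_n^T\overline B_n^{-1/2}\overline H_n(\widehat\beta_{\mathcal A}-\beta_{0\mathcal A})-Z_n\Big|\to0\quad\text{in probability},$$
*where an empty supremum is zero.*

When the conditions hold with $k_n=p_n$, no restriction on the size of the root remains. In that regime the unpenalized equations can also be approached from any starting value.

**Corollary 2:** *Assume (A1)–(A3) with $k_n=p_n$ and $\mathcal C=\mathbb R^m\times\mathcal T$, and let $r_n(p_n)\to0$. There are constants $C,\eta>0$ such that, with probability tending to one, every zero of $S_n$ lies in the ball $\|\beta-\beta_0\|\le Cr_n(p_n)$, and the iteration $\beta\leftarrow\beta+\eta S_n(\beta)$ reaches this ball from every starting value.*

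## 5. Discussions

Whether the expected GEE can have a spurious root is decided by the working covariance alone, and does not depend on whether that covariance is correct. This suggests two practices for binary data. One can keep the usual working correlation and check (6) at the fitted value, or one can use a structure from Proposition 1. A failed check does not show that the root is wrong, because a particular design may have no spurious root.

In low dimensions, a consistent root can also be found by starting from the working independence estimate. Our results concern the equations themselves. They matter when the solver starts elsewhere, and when confidence sets are obtained by inverting the estimating function.

Several questions remain open. We have not shown that a coherent GEE has exactly one root in every finite sample. Theorems 2–4 are proved only for the logit link. For $m\ge3$ the true covariance may be incoherent, and we have not determined how much efficiency coherence can cost.

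## Supplementary Materials

Below, $c$ and $C$ are positive constants that may change from line to line. We use the following consequence of Brouwer's theorem: a continuous map $G$ on a closed ball with center $x_0$ has a zero if $(x-x_0)^TG(x)<0$ on the boundary.

### S.1 *A two-point inequality*

Assume (L1), and put $v(x)=f\{F^{-1}(x)\}$ for $0<x<1$. Then $(F^{-1})'=1/v$, $v(0+)=v(1-)=0$, and
$$v''(x)=(\log f)''\{F^{-1}(x)\}/v(x)<0.$$
For a point $P=(x,u)\in(0,1)^2$, define
$$g=v(x)\{F^{-1}(u)-F^{-1}(x)\},\qquad h=u-x,$$
$$D=\int_x^u\{F^{-1}(w)-F^{-1}(x)\}\,dw,\qquad \Phi=v'(x)D-g+h.$$
We have $D\ge0$, with equality only if $u=x$. At the corners $(0,0)$ and $(1,1)$, set $g=h=\Phi=0$. Since $f$ is even, the reflection $(x,u)\mapsto(1-x,1-u)$ changes the signs of $g$, $h$ and $\Phi$.

**Lemma 1:** *Let $P_1\in(0,1)^2$, and let $P_2$ be in $(0,1)^2$ or be one of these two corners. Then*
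$$(g_1-g_2)(h_1-h_2)\ \ge\ (x_1-x_2)(\Phi_1-\Phi_2),$$
*and equality implies $h_1=h_2$.*

*Proof.* If $x_1=x_2$, the claim holds because $F^{-1}$ is strictly increasing. Otherwise, parametrize the segment joining the points by $x$, and let $z$ be its slope. Write $\delta=F^{-1}(u)-F^{-1}(x)$ and $t=v(u)/v(x)$. The derivatives along the segment are
$$\dot g=v'(x)\delta+z/t-1,\qquad \dot h=z-1,\qquad \dot D=z\delta-(u-x)/v(x).$$
Therefore
$$\dot g\dot h-\dot\Phi=\frac{z^2}{t}-2z+1+\frac{v'(x)(u-x)}{v(x)}-v''(x)D
\ \ge\ \frac{(z-t)^2}{t}-v''(x)D\ \ge\ 0.$$
The first inequality uses $v(u)\le v(x)+v'(x)(u-x)$. Since $\dot h$ is constant, integrating over the segment and multiplying by $|x_1-x_2|$ gives the result. Equality forces $D=0$, and hence $h=0$, along the segment.

If $P_2=(0,0)$, we must also check that $g$ and $\Phi$ tend to zero along $u=zx$, where $z>0$. For small $x$, concavity gives $0\le v'(x)\le v(x)/x$, and $v(w)\ge\min(1,z)v(x)$ for $w$ between $x$ and $zx$. Thus $\delta=O\{x/v(x)\}$ and $D=O\{x^2/v(x)\}$, so $g$ and $\Phi$ are $O(x)$. The other corner follows by reflection. ∎

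### S.2 *Proofs of Theorem 1 and Corollary 1*

The argument regards a coherent $M$ as an electrical network, in the sense of Doyle and Snell (1984), with terminals at voltages 0 and 1 and with $\mu_j$ as the voltage at node $j$. When the network is a single path and $\theta^0$ is ordered like $\theta$, the inequality $Q\ge0$ follows from the concavity of the ordinal likelihood (Pratt, 1981). Lemma 1 removes both restrictions.

*Part (1), coherent $M$ under (L1).* Let $\mu=F(\theta)$ and $\nu=\mu-\frac12\mathbf 1$. Let $g,h,\Phi\in\mathbb R^m$ collect the values of these functions at the points $P_j=(\mu_j,F(\theta_j^0))$. Then $Q=g^TMh$. Put
$$d_j=M_{jj}-\sum_{l\ne j}|M_{jl}|,\qquad c_j^\pm=\tfrac12d_j\pm(M\nu)_j,\qquad \sigma_{jl}=-\mathrm{sign}(M_{jl}).$$
Condition (4) says that $c_j^+\ge0$ and $c_j^-\ge0$. For any vectors $g$ and $h$,
$$g^TMh=\sum_{j<l}|M_{jl}|(g_j-\sigma_{jl}g_l)(h_j-\sigma_{jl}h_l)+\sum_j(c_j^++c_j^-)g_jh_j. \tag{S1}$$

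For each nonzero $M_{jl}$, apply Lemma 1 to $P_j$ and $P_l$, reflecting $P_l$ if $\sigma_{jl}=-1$. This gives
$$(g_j-\sigma_{jl}g_l)(h_j-\sigma_{jl}h_l)\ge(\nu_j-\sigma_{jl}\nu_l)(\Phi_j-\sigma_{jl}\Phi_l).$$
Applying the lemma to $P_j$ and the two corners gives
$$c_j^+g_jh_j\ge c_j^+(\nu_j-\tfrac12)\Phi_j,\qquad c_j^-g_jh_j\ge c_j^-(\nu_j+\tfrac12)\Phi_j.$$
Summing, and using (S1) for the pair $(\Phi,\nu)$, we obtain
$$Q\ \ge\ \Phi^TM\nu-\tfrac12\sum_j(c_j^+-c_j^-)\Phi_j=0. \tag{S2}$$
This used only the symmetry of $M$ and (4).

If $Q=0$, equality holds in every application of Lemma 1 that has positive weight. Then $h_j=\sigma_{jl}h_l$ whenever $M_{jl}\ne0$ and $j\ne l$, and $h_j=0$ whenever $d_j>0$. By (S1), $h^TMh=0$. Since $M$ is positive definite, $h=0$ and $\theta^0=\theta$.

*Part (1), coherent $M$ under (L2).* With $\delta=\theta^0-\theta$,
$$Q=\sum_{j<l}|M_{jl}|\mu_j\mu_l(\delta_j-\delta_l)(e^{\delta_j}-e^{\delta_l})+\sum_j\mu_j(M\mu)_j\,\delta_j(e^{\delta_j}-1).$$
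All terms are nonnegative by (5). If they all vanish, then so does the same expression with $e^{\delta}$ replaced by $1+\delta$. That expression equals $w^TMw$ for $w_j=\mu_j\delta_j$, so $\delta=0$.

*Part (1), incoherent $M$.* By continuity, there are an index $j$ and a point $y$ in the interior of $\mathcal Y^m$ with $\widehat y_j\notin\mathcal Y$. Fix $\theta_l^0=F^{-1}(y_l)$ for $l\ne j$. Let $\theta_j^0\to-\infty$ if $\widehat y_j<0$. In the remaining case, $\widehat y_j>1$ under (L1), let $\theta_j^0\to+\infty$. In both cases $F(\theta^0)$ stays bounded, and
$$Q=(\theta_j^0-\theta_j)f(\theta_j)M_{jj}\{F(\theta_j^0)-\widehat y_j\}+O(1)\to-\infty.$$

*Part (2).* If the structure is coherent everywhere, part (1) gives $(\beta_0-\beta)^T\overline S(\beta)>0$ for $\beta\ne\beta_0$.

Otherwise, choose $\theta$ and $\theta^0$ with $Q<0$. Take $\beta_0=(1,0)^T$ and $\beta_*=(0,1)^T$, and consider three covariate matrices.

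* The matrix $X=(\theta^0,\theta)$ contributes to $\overline S(\beta_*)$ a vector $G$ with $G_1-G_2=Q<0$.
* The matrix with first row $-G^T$ and all other rows zero contributes $-G\,W_{11}(-G_2e_1)\{F(-G_1)-F(-G_2)\}$, where $e_1$ is the first coordinate vector. This is a positive multiple of $-G$.
* The matrix with first row $(1,1)$ and all other rows zero contributes zero.

Suitable positive probabilities on these matrices give $\overline S(\beta_*)=0$. The design has full rank because $G_1\ne G_2$. ∎

*Proof of Corollary 1.* For part (1), put $\pi=V_{12}+\mu_1\mu_2$. Then $\widehat y_1$ equals $\pi/\mu_2$ at $y_2=1$ and $(\mu_1-\pi)/(1-\mu_2)$ at $y_2=0$. Both lie in $[0,1]$ exactly under the Fréchet bounds, and the same holds for $\widehat y_2$.

For part (2), a diagonal $M$ is always coherent. Suppose instead that $\Omega=R^{-1}$ has $\Omega_{jl}\ne0$ for some $j\ne l$. With Bernoulli variances, $|M_{jl}|/M_{jj}\to\infty$ as $\mu_l\to0$, which contradicts (4). With Poisson variances, (5) requires $\Omega_{jl}<0$ and $\sum_k\Omega_{jk}\sqrt{\mu_k}\ge0$, which fails as $\mu_l\to\infty$. ∎

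### S.3 *Proof of Proposition 1*

Let $K(x,x')=\min(x,x')-xx'$ and $K_{jl}=K(\mu_j,\mu_l)$. Write $v_j=\mu_j(1-\mu_j)$. For the logit link,
$$K_{jl}=\sqrt{v_jv_l}\,e^{-|\theta_j-\theta_l|/2},\qquad
\frac{K_{jl}}{v_l}=\min\Big(\frac{\mu_j}{\mu_l},\frac{1-\mu_j}{1-\mu_l}\Big). \tag{S3}$$
The last ratio is at most one and its logarithm is Lipschitz in $\theta$, so the ratio is Lipschitz.

*Part (1).* Here $V=(1-\rho)A+\rho K$, which is positive definite because $K$ is the Brownian bridge covariance. For $y\in\{0,1\}^m$, put $\xi=V^{-1}(y-\mu)$ and
$$\phi_y(x)=x+\rho\sum_lK(x,\mu_l)\xi_l,\qquad 0\le x\le1.$$
The equation $V\xi=y-\mu$ gives
$$\{W(y-\mu)\}_j=v_j\xi_j=\frac{y_j-\phi_y(\mu_j)}{1-\rho}. \tag{S4}$$
The function $\phi_y$ is piecewise linear, with $\phi_y(0)=0$ and $\phi_y(1)=1$. With $\kappa=\rho/(1-\rho)$, its slope jumps at $x$ by
$$\kappa\sum_{l:\,\mu_l=x}\{\phi_y(x)-y_l\}/v_l.$$
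A function that obeys this rule and has nonnegative endpoint values is nonnegative. Otherwise its slope would have to jump upward at its leftmost minimizer, where the rule gives a nonpositive jump. Applying this to $\phi_0$ and to $\phi_y-\phi_0$ shows that $\phi_y\ge\phi_0\ge0$.

It follows that $\phi_0$ is convex, so $\psi(x)=\phi_0(x)/x$ is nondecreasing. Between knots,
$$x^2\psi'(x)=\kappa\sum_{\mu_l<x}\frac{\mu_l\,\psi(\mu_l)}{1-\mu_l}\le\kappa\,\psi(x)\sum_{\mu_l<x}\frac{\mu_l}{1-\mu_l}.$$
Since $\int_{\mu_l}^1x^{-2}dx=(1-\mu_l)/\mu_l$, Gronwall's inequality gives $1=\psi(1)\le e^{m\kappa}\psi(x)$. Hence $\phi_y(x)\ge\epsilon x$. Exchanging the labels 0 and 1 gives $1-\phi_y(x)\ge\epsilon(1-x)$. Together with (S4), these inequalities prove (6).

The entries in (S4) are at most $(1-\rho)^{-1}$ in absolute value. Each column of $W$ is a difference of two such vectors, so $W$ is bounded. By (S3), $W^{-1}=(1-\rho)I+\rho KA^{-1}$ is Lipschitz. The identity $W_1-W_2=W_1(W_2^{-1}-W_1^{-1})W_2$ then shows that $W$ is Lipschitz.

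*Part (2).* The matrix $\Omega(\theta)$ is strictly diagonally dominant, and hence positive definite. By (S3), $W_{jl}=\Omega_{jl}K_{jl}/v_l$, which is bounded and Lipschitz. If $y_j=1$, then
$$\{W(y-\mu)\}_j\ge\sum_l\Omega_{jl}\frac{K_{jl}}{v_l}(1-\mu_l)\ge(1-\mu_j)\sum_l\Omega_{jl}\ge\epsilon(1-\mu_j).$$
The case $y_j=0$ is symmetric. ∎

### S.4 *Proof of Theorem 2*

Let $\ell(\theta,y)=\sum_j\{(1-2y_j)\theta_j\}_+$.

**Lemma 2:** *Suppose that $M$ is $\epsilon$-coherent at $\mu=F(\theta)$ and that $\|W\|\le C_W$. For each $\eta>0$ there is a constant $C_\eta$, depending only on $\eta,\epsilon,m$ and $C_W$, such that for all $y\in\{0,1\}^m$,*
$$\theta^TW(y-\mu)\le-\epsilon\,\ell(\theta,y)+\eta\|\theta\|+C_\eta.$$

*Proof.* Put $\widetilde W=W-\epsilon I$. For $T>0$ let $\theta^*=T(2y-\mathbf 1)$, so that $\|y-F(\theta^*)\|\le\sqrt m\,e^{-T}$. Inequality (S2), applied to $M-\epsilon A^{-1}$, gives $(\theta^*-\theta)^T\widetilde W\{F(\theta^*)-\mu\}\ge0$. Therefore
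$$\theta^T\widetilde W(y-\mu)\le\theta^{*T}\widetilde W\{F(\theta^*)-\mu\}+\theta^T\widetilde W\{y-F(\theta^*)\}
\le\|\widetilde W\|\big(mT+\sqrt m\,e^{-T}\|\theta\|\big).$$
Also $\theta^T(y-\mu)\le-\ell(\theta,y)+m$, because $|x|F(-|x|)\le1$. Choosing $T$ large completes the proof. ∎

If a vector $u$ as in Theorem 2 exists, then (6) and the rank condition give $u^TS_n(\beta)>0$ for every $\beta$, so there is no root.

If no such $u$ exists, then $n^{-1}\sum_i\ell(X_i\beta,Y_i)\ge c\|\beta\|$ by compactness and homogeneity. Lemma 2 with small $\eta$ gives $\beta^TS_n(\beta)<0$ on a large sphere. Hence a root exists. ∎

### S.5 *Proof of Theorem 3*

Let $\Omega=R^{-1}$, $\omega=\mathbf 1^T\Omega\mathbf 1>0$ and $\beta_*=(0,1)^T$. We use covariate matrices $X=(x\mathbf 1,\theta)$, for which $X\beta_0=x\mathbf 1$ and $X\beta_*=\theta$. With $A=\mathrm{diag}\{f(\theta)\}$, define
$$G(X)=X^TA^{1/2}\Omega A^{-1/2}\{F(x)\mathbf 1-F(\theta)\},$$
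$$L(X)=X^T\Omega\big[\{F(x)-\tfrac12\}\mathbf 1-\theta/4\big].$$
Let $\overline H$ be the population version of $H_n$, and let
$$T(\beta)=\beta+\overline H(\beta)^{-1}\overline S(\beta)$$
be the population scoring map. Then $EG(X)=0$ is equivalent to $T(\beta_*)=\beta_*$, and $EL(X)=0$ is equivalent to $T(0)=\beta_*$. We arrange both, and also make $\beta_*$ attracting. Call $X$ *flat* if all its rows are equal.

*Step 1: the origin is interior to the convex hull of the vectors $(G(X),L(X))\in\mathbb R^4$.* Otherwise there is $(\alpha,\gamma)\ne0$ such that $\alpha^TG(X)+\gamma^TL(X)\ge0$ for all these $X$.

Choose $j\ne l$ with $\Omega_{jl}\ne0$. Set $\theta_j=b$ and $\theta_l=t$, and set any other components equal to $\sqrt{|t|}$. Recall that $f(t)^{-1/2}=2\cosh(t/2)$. As $t\to\pm\infty$, we have $L(X)=O(t^2)$ and
$$e^{-|t|/2}G(X)\to\Omega_{jl}\sqrt{f(b)}\,\{F(x)-F(\pm\infty)\}\,(x,b)^T.$$
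The two scalar factors have opposite signs, and $(x,b)$ is arbitrary. Hence $\alpha=0$.

Flat matrices now give
$$(\gamma_1x+\gamma_2b)\{F(x)-\tfrac12-b/4\}\ge0\quad\text{for all }(x,b).$$
The second factor changes sign across the curve $b=4F(x)-2$, so the first factor vanishes on that curve. The curve is not a line, so $\gamma=0$, a contradiction.

We can therefore fix finitely many base matrices for which the convex hull of the vectors $(G,L)$ contains a neighborhood of the origin.

*Step 2: making $\beta_*$ attracting.* For large $N$, add the flat matrix with rows $(N,0)$ and weight $N^{-3/2}$. Add also the flat matrix with rows $(1/N,1/N)$ and weight $N^3$. Since $F(x)=\frac12+x/4+O(x^3)$, their total weighted contribution to $(G,L)$ is $O(N^{-1/2})$. By Step 1, it can be cancelled exactly by weights on the base matrices that sum to one.

The added matrices contribute
$$\omega\big\{\tfrac14N^{1/2}(1,0)^T(1,0)+Nf(1/N)(1,1)^T(1,1)\big\}$$
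to $\overline H(\beta_*)$, so its smallest eigenvalue tends to infinity. Flat matrices contribute nothing to $\overline H+\nabla\overline S$, so this matrix stays bounded at $\beta_*$. Because $\overline S(\beta_*)=0$,
$$\nabla T(\beta_*)=\overline H(\beta_*)^{-1}\{\overline H(\beta_*)+\nabla\overline S(\beta_*)\}.$$
Fix $N$ so large that $\|\nabla T(\beta_*)\|\le1/4$ and $\partial\overline S_2/\partial\beta_2<0$ at $\beta_*$. Normalizing the weights to probabilities does not change $T$. This defines the design, which has full rank.

*Step 3: the sample iteration.* The design has finite support, so $S_n-\overline S$ and $H_n-\overline H$ are $O_p(n^{-1/2})$ uniformly on compact sets. Also $\|E_n\|\le\lambda_n/\zeta\to0$. The map in (8) therefore converges to $T$ in probability, uniformly on compact sets.

For every small $r>0$, $T$ sends the ball of radius $r$ about $\beta_*$ into the ball of radius $r/2$, and $T(0)=\beta_*$. With probability tending to one, the first iterate thus enters the ball of radius $r$, and all later iterates stay there. This proves part (1).

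By the intermediate value theorem, with probability tending to one there is $\widehat b=1+O_p(n^{-1/2})$ with $S_{n2}(0,\widehat b)=0$. Then $S_{n1}(0,\widehat b)=O_p(n^{-1/2})=o_p(\lambda_n)$, and $q_{\lambda_n}(\widehat b)=0$ with probability tending to one. This proves part (2). ∎

### S.6 *Proofs of Theorem 4 and Corollary 2*

Write $s$, $k$, $\lambda$ and $r(\cdot)$ for $s_n$, $k_n$, $\lambda_n$ and $r_n(\cdot)$. Put $e_i=Y_i-F(X_i\beta_0)$, $\Delta=\beta-\beta_0$ and $\delta_i=X_i\Delta$. By (A1) and (A2), $\|\beta_0\|\le\sqrt m\,b_0/b_1$. Call $\beta$ *admissible* if $(X_i\beta,\widehat\tau)\in\mathcal C$ for all $i$.

*Step 1: excluding distant roots.* For a unit vector $u$ with at most $2k$ nonzero components,
$$E\Big\{n^{-1}\sum_i\ell(X_iu,Y_i)\Big\}\ge F(-b_0)\,b_1.$$
By (A2), this average is Lipschitz in $u$ on each fixed support. By Hoeffding's inequality, it deviates from its mean by more than $x$ with probability at most $2e^{-cnx^2}$. A union bound over supports and $n^{-1}$-nets shows that all deviations are at most $Cr(2k)=o(1)$, with probability tending to one.

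On this event, Lemma 2 gives
$$\beta^TS_n(\beta)\le-c\|\beta\|+C \tag{S5}$$
for every admissible $\beta$ with at most $k$ nonzero components. Every root of (7) has $\beta^TS_n(\beta)\ge0$. Hence $\mathcal R_n$ lies in a ball $\|\beta\|\le L_0$, where $L_0\ge\|\beta_0\|+1$ is a constant.

*Step 2: bounds on this ball.* Extend $W$ entrywise from $\mathcal C$ to a bounded Lipschitz function $W^*$ on $\mathbb R^m\times\mathcal T$. For an index set $J$ with $1\le|J|\le2k$, consider
$$Z(u,\beta,\tau)=n^{-1}\sum_i(X_iu)^TW^*(X_i\beta,\tau)e_i,$$
where $u$ and $\beta$ are supported in $J$, $\|u\|=1$, $\|\beta\|\le L_0$ and $\tau\in\mathcal T$.

By (A2) and the Cauchy–Schwarz inequality, $Z$ is Lipschitz in all its arguments with a fixed constant. At each fixed argument, $P(|Z|>x)\le2e^{-cnx^2}$. There is an $n^{-1}$-net with at most $(Cn)^{2|J|+C}$ points, and there are at most $p_n^{j}$ sets $J$ of size $j$. Hence, with probability tending to one,
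$$\sup|Z|\le Cr(|J|)\quad\text{simultaneously for all such }J. \tag{S6}$$

Now let $\beta$ be admissible and supported in $J\supseteq\mathcal A$, with $|J|\le2k$ and $\|\beta\|\le L_0$. Let $\overline S_n(\beta)$ be (1) with $Y_i$ replaced by $F(X_i\beta_0)$. Apply (S2) to $M-\epsilon A^{-1}$ in each cluster, and then use (A1). This gives
$$-\Delta^T\overline S_n(\beta)\ge\frac\epsilon n\sum_i\delta_i^T\{F(X_i\beta)-F(X_i\beta_0)\}
\ge\frac cn\sum_i\frac{\|\delta_i\|^2}{1+\|\delta_i\|}\ge c\|\Delta\|^2.$$
The last step uses Jensen's inequality for the increasing convex function $x^2/(1+x)$, condition (A2), and $\|\Delta\|\le2L_0$. Boundedness of $W$ on $\mathcal C$ and (A2) also give $\|\overline S_{nJ}(\beta)\|\le C\|\Delta\|$. Combining these bounds with (S6), we obtain
$$\Delta^TS_n(\beta)\le-c\|\Delta\|^2+Cr(|J|)\|\Delta\|,\qquad
\|S_{nJ}(\beta)\|\le C\{\|\Delta\|+r(|J|)\}. \tag{S7}$$

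*Step 3: part (1).* We count false positives as in the analysis of sparse local solutions by Zhang and Zhang (2012). Let $\beta\in\mathcal R_n$ have $t$ nonzero components outside $\mathcal A$. Let $J$ consist of these components and $\mathcal A$.

For $l\notin\mathcal A$, (7) gives $\Delta_lS_{nl}(\beta)\ge0$. For $l\in\mathcal A$, either $S_{nl}(\beta)=0$ or $|\beta_l|<a\lambda$. In the second case $|\Delta_l|\ge|\beta_{0l}|-a\lambda$, so by (A4),
$$|\Delta_lS_{nl}(\beta)|\le\lambda|\Delta_l|\le o(1)\Delta_l^2.$$
Thus $\Delta^TS_n(\beta)\ge-o(1)\|\Delta\|^2$, and (S7) yields $\|\Delta\|\le Cr(s+t)$.

Each false positive has $|\beta_l|>\lambda$ or $|S_{nl}(\beta)|=\lambda$. Therefore
$$t\lambda^2\le\|\Delta\|^2+\|S_{nJ}(\beta)\|^2\le Cr(s+t)^2.$$
If $t\ge1$, then $s+t\le2st$. This gives $\lambda^2\le Cr(s)^2$, which contradicts (A4) for large $n$.

Hence $t=0$ and $\|\Delta\|\le Cr(s)=o(\lambda)$. Every $l\in\mathcal A$ then has $|\beta_l|>a\lambda$, so $S_{nl}(\beta)=0$.

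*Step 4: part (2).* Restrict $\beta$ to be supported in $\mathcal A$. By (S7), $\Delta^TS_n(\beta)<0$ on the sphere $\|\Delta\|=C_1r(s)$ for a large constant $C_1$. So $S_{n\mathcal A}$ has a zero inside this sphere.

At that zero, $|\beta_l|>a\lambda$ for $l\in\mathcal A$. For $l\notin\mathcal A$, (S7) with $J=\mathcal A\cup\{l\}$ gives $|S_{nl}(\beta)|\le Cr(s+1)<\lambda$ for large $n$. The zero therefore satisfies (7).

*Step 5: part (3).* Put $r=r(s)$. Consider $\beta$ supported in $\mathcal A$ and $\tau\in\mathcal T$ such that $\|\Delta\|$ and $\|\tau-\tau_0\|$ are at most $C_1r$, for any fixed $C_1$. By (A1) and (A5), $\max_i\|\delta_i\|\le C\sqrt s\,r\to0$. So $W_i=W(X_i\beta,\tau)$ satisfies $\|W_i-W_i^0\|\le C\sqrt s\,r$.

Let $U_n=n^{-1}\sum_iX_{i\mathcal A}^TW_i^0e_i$. Then
$$S_{n\mathcal A}(\beta)-U_n+\overline H_n\Delta_{\mathcal A}
=n^{-1}\sum_iX_{i\mathcal A}^T(W_i-W_i^0)e_i+n^{-1}\sum_iX_{i\mathcal A}^T\xi_i,$$
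where $\xi_i=W_i\{F(X_i\beta_0)-F(X_i\beta)\}+W_i^0A_i^0\delta_i$.

A Taylor expansion gives $\|\xi_i\|\le C\sqrt s\,r\|\delta_i\|$. By (A2), the second sum has norm at most $C\sqrt s\,r^2$. For the first sum, repeat the net argument for (S6), with the bounds on the summands reduced by the factor $C\sqrt s\,r$. With probability tending to one, its norm is at most $C\sqrt s\,r^2+C/n$, uniformly in $(\beta,\tau)$. Both bounds are $o(n^{-1/2})$ by (A5).

By part (1) and the assumption on $\widehat\tau$, it follows that
$$\sup_{\widehat\beta\in\mathcal R_n}\big\|\overline H_n(\widehat\beta_{\mathcal A}-\beta_{0\mathcal A})-U_n\big\|=o_p(n^{-1/2}).$$
The function $W(\theta,\tau_0)$ is continuous and nonsingular on $[-b_0,b_0]^m$. So (A2) and (A5) imply that the eigenvalues of $\overline B_n$ are bounded away from zero. Now
$$Z_n=\sqrt n\,\alpha_n^T\overline B_n^{-1/2}U_n$$
is a sum of independent centered terms with total variance one, each bounded by $C\sqrt{s/n}\to0$. The Lindeberg theorem completes the proof. ∎

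*Proof of Corollary 2.* Inequalities (S5) and (S7) did not use the conditions on $\lambda_n$. Here $\|S_n\|\le C$. So we may choose $L_0$ so large that (S5) gives both $\beta^TS_n(\beta)<0$ and $\Delta^TS_n(\beta)\le-1$ whenever $\|\beta\|\ge L_0$.

Combine this with (S7), taking $J$ to be the set of all indices. For a large constant $C_1$ and all $\beta$ with $\|\Delta\|\ge C_1r(p_n)$,
$$\Delta^TS_n(\beta)\le-c\min(1,\|\Delta\|^2),\qquad \|S_n(\beta)\|^2\le C\min(1,\|\Delta\|^2).$$
There is thus no zero in this region. For a small constant $\eta$, each step taken from the region decreases $\|\Delta\|^2$ by at least $c\eta\min(1,\|\Delta\|^2)$. The iteration therefore leaves the region after finitely many steps. ∎
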